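\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{\bf A Short Convergence Proof for Adversarial Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is a common way of reducing the bias of a classifier, and one would like to know how many iterations it needs. Celis and Keswani \cite{CK} bounded this number for gradient descent-ascent with the modified update of \cite{ZLM}. They derive a quadratic recurrence for the adversary's optimality gap and then pass to a differential equation. We prove their bound with three displayed inequalities and a telescoping sum. No nonlinear recurrence or differential equation is solved, and no lemma is quoted. The same proof covers every schedule of adversary weights in $(0,1]$, including the decay $1/\sqrt t$, which their experiments use and their theorem excludes.
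\end{abstract}

\section{Introduction}
A classifier trained only for accuracy can treat demographic groups very differently. One remedy is to train it together with an adversary that measures how its output depends on a sensitive attribute \cite{ES,MCPZ,ZLM}. The classifier then receives two gradients, one for accuracy and one for fairness, and the first may cancel the second. The \emph{modified update} of \cite{ZLM} prevents this by keeping only the part of the accuracy gradient that is orthogonal to the fairness gradient.

The main theorem of \cite{CK} (Theorem 6.2, ``Ensuring Fairness'') gives a rate for this update. Suppose that the fairness gradient has weight $t^{-c}$ at iteration $t$, where $0\le c<1/2$. Then the adversary loss is within $\varepsilon$ of its maximum after
\begin{equation}\label{eq:CK}
T=O\left(\left(\frac{LD^2(1+G^2)(1-2c)}{\varepsilon}\right)^{\frac1{1-2c}}\right)
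\end{equation}
iterations. Here $L$ is a smoothness constant, $D$ bounds the distance to the optimum, and $G$ bounds the ratio of the norms of the two gradients.

\subsection{Our Contributions}
We give a short proof of \eqref{eq:CK}, for the same algorithm and learning rates (Theorem~\ref{thm:main}). It rests on two observations.

First, the learning rates are such that Pythagoras' theorem gives $2L\norm{s}^2\le\inp{g,s}$, where $s$ is the step and $g$ is the gradient of the adversary loss. This replaces the term-by-term expansion of the update in \cite{CK}.

Second, if the gap is multiplied by the square of the cumulative step size, the gradient disappears on completing a square, and what remains telescopes. This replaces the quadratic recurrence, the passage to continuous time, the estimate of the initial gap and the solution of the differential equation. The multiplier is a variable-step version of a potential from \cite{BG}.

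The proof uses only one side of the two-sided gradient assumption of \cite{CK}. It also does not need the weights to be a power of $t$; relaxing the conditions on the weights is listed there as future work. The whole argument is in Section~\ref{sec:proof}. The remarks that follow it are not needed for the proof.

\subsection{Notation}
Norms are Euclidean. We write $\Pi_v x$ for the orthogonal projection of $x$ onto the span of $v$, so that $\Pi_0x=0$. A differentiable function $F$ is \emph{$L$-smooth} if $\norm{\nabla F(x)-\nabla F(y)}\le L\norm{x-y}$ for all $x,y$. It is \emph{concave} if $F(y)\le F(x)+\inp{\nabla F(x),y-x}$ for all $x,y$.

\section{Related Work}
\cite{ZLM} introduced the modified update and described its limit under the assumption that training converges. The only earlier proof of \eqref{eq:CK} that we know is the one in \cite{CK}. It reaches a recurrence $R_{t+1}\le R_t-\lambda_tR_t^2$ for the gap, and solves the corresponding differential equation without comparing the two. We share with it the gain per step, which is the conclusion of \eqref{eq:ascent} below, and the usual bound on the gap by the gradient.

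The step through continuous time can be repaired by the classical device of passing to $1/R_t$, as in \cite[Theorem 2.1.14]{Nes}. One sets aside the case of a zero gap, divides the recurrence by $R_tR_{t+1}$, uses the monotonicity of the gap, and sums. That repair is also short, so our saving over it is smaller than our saving over \cite{CK}. Our argument is linear in the gap, and needs neither the case distinction, nor the division, nor monotonicity. For this reason it also applies when the gap can increase (Remark~\ref{rem:slack}).

The modified update can be viewed as a gradient method with relative error. \cite{BCS} survey such methods, and \cite{VG} bound the gradient norm for constant step sizes. The familiar proof for exact gradient descent, which telescopes squared distances to the optimum, does not transfer directly, because the accuracy term can move the iterate away from the optimum.

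The closest work in technique is \cite[Section 3.1, ``Take II'']{BG}, which analyzes exact gradient descent with step $1/L$ through the potential $t(t+1)(f(x_t)-f(x^*))$. We take the idea of a quadratic multiplier from there. Cumulative step sizes also appear in potentials for exact gradient descent with variable steps; see, for example, \cite{BUGDT}. These tools are therefore known, and our contribution is the short proof of \eqref{eq:CK} that they yield.

\section{Model}
The classifier has parameters $w$, the adversary has parameters $u$, and $\theta=(u,w)$. The classification loss $L_C(w)$ is differentiable. The adversary loss $L_F(\theta)$ is concave and $L$-smooth, and has a maximizer $\theta^*$. Concavity is not listed in the statement of \cite[Theorem 6.2]{CK}, but the first line of its proof assumes it, and it cannot be dropped (Remark~\ref{rem:hyp}).

\begin{definition}[Bounded Run]\label{def:run}
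A sequence $\theta_t=(u_t,w_t)$ is $(G,D)$-bounded if, for every $t$,
\[
\norm{\nabla_wL_C(w_t)}\le G\norm{\nabla_wL_F(\theta_t)}
\qquad\text{and}\qquad
\norm{\theta_t-\theta^*}\le D.
\]
\end{definition}
\noindent
In \cite{CK} both inequalities are required at all parameter values, together with a lower bound on $\norm{\nabla_wL_C}$. Every run covered by their theorem is thus $(G,D)$-bounded.

\section{Algorithm}
We analyze Algorithm 1 of \cite{CK}. It starts at a point $\theta_1$, and iteration $t=1,2,\dots$ uses a weight $\alpha_t$ to compute
\begin{align*}
u_{t+1}&=u_t+\eta_1\nabla_uL_F,\\
w_{t+1}&=w_t-\eta_2\left(\nabla_wL_C-\Pi_{\nabla_wL_F}\nabla_wL_C-\alpha_t\nabla_wL_F\right).
\end{align*}
As in their analysis, all gradients are evaluated at $\theta_t$, and the learning rates are
\[
\eta_1=\frac1{2L},\qquad \eta_2=\frac{\alpha_t}{2L(1+G^2)}.
\]
The \emph{gap} is $R_t:=L_F(\theta^*)-L_F(\theta_t)\ge0$, so the gap after $T$ iterations is $R_{T+1}$.

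\section{Theoretical Results}
\subsection{Analysis of the Modified Update}\label{sec:proof}

\begin{theorem}[Ensuring Fairness]\label{thm:main}
Let $L_F$ be concave and $L$-smooth, let $0<\alpha_t\le1$, and suppose that the run is $(G,D)$-bounded. Then for every $T\ge1$,
\[
R_{T+1}\le\frac{4LD^2(1+G^2)}{\alpha_1^2+\dots+\alpha_T^2}.
\]
In particular, if $\alpha_t=t^{-c}$ with $0\le c<1/2$, then $R_{T+1}\le\varepsilon$ as soon as
\begin{equation}\label{eq:count}
T+1\ge\left(1+\frac{4LD^2(1+G^2)(1-2c)}{\varepsilon}\right)^{\frac1{1-2c}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma_t:=\alpha_t^2/(4L(1+G^2))$ and $S_t:=\gamma_1+\dots+\gamma_t$, with $S_0=0$. Fix $t$ and write $g=(g_u,g_w)=\nabla L_F(\theta_t)$. The step $\theta_{t+1}-\theta_t$ is $s=(\eta_1g_u,\ \eta_2(\alpha_tg_w-p))$, where $p$ is the component of $\nabla_wL_C$ orthogonal to $g_w$. Since $\norm p\le G\norm{g_w}$ and $\alpha_t\le1$, Pythagoras' theorem gives
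\begin{equation}\label{eq:pyth}
2L\norm s^2\le2L\eta_1^2\norm{g_u}^2+2L\eta_2^2(1+G^2)\norm{g_w}^2
=\eta_1\norm{g_u}^2+\alpha_t\eta_2\norm{g_w}^2=\inp{g,s}.
\end{equation}
Using in turn concavity, smoothness, \eqref{eq:pyth} and $\eta_1\ge\alpha_t\eta_2=2\gamma_t$, we get
\begin{equation}\label{eq:ascent}
R_t-R_{t+1}\ge\inp{\nabla L_F(\theta_{t+1}),s}\ge\inp{g,s}-L\norm s^2\ge\tfrac12\inp{g,s}\ge\gamma_t\norm g^2.
\end{equation}
Concavity also gives $R_t\le\inp{g,\theta^*-\theta_t}\le D\norm g$. As $0\le S_t^2-S_{t-1}^2\le2\gamma_tS_t$,
\begin{equation}\label{eq:tel}
\begin{aligned}
S_t^2R_{t+1}-S_{t-1}^2R_t
&=(S_t^2-S_{t-1}^2)R_t-S_t^2(R_t-R_{t+1})\\
&\le\gamma_t\left(2DS_t\norm g-S_t^2\norm g^2\right)\le\gamma_tD^2,
\end{aligned}
\end{equation}
where the last step is $(D-S_t\norm g)^2\ge0$. Summing over $t\le T$ gives $S_T^2R_{T+1}\le S_TD^2$, which is the first claim. The second follows from $\sum_{t\le T}t^{-2c}\ge\int_1^{T+1}x^{-2c}\,dx=\frac{(T+1)^{1-2c}-1}{1-2c}$.
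\end{proof}

\subsection{Scope of the Theorem}

\begin{remark}[The iteration count]
Let $K=LD^2(1+G^2)(1-2c)/\varepsilon$. As $\varepsilon\to0$, the count \eqref{eq:count} is $(1+o(1))(4K)^{1/(1-2c)}$. This is \eqref{eq:CK}, with the same $c$-dependent constant that the differential equation in \cite{CK} produces. The bound \eqref{eq:CK} also holds uniformly in $\varepsilon$. If $\varepsilon<LD^2$, then $K\ge1-2c$, so $1+4K\le(4+\frac1{1-2c})K$. Otherwise no iteration is needed, because $R_1\le D\norm{\nabla L_F(\theta_1)}\le LD^2$.

For $\alpha_t=1/\sqrt t$, the theorem gives $R_{T+1}\le4LD^2(1+G^2)/\ln(T+1)$.
\end{remark}

\begin{remark}[The rate is tight]\label{rem:tight}
We use the Huber function, following \cite{DT}. Given $H>0$, set $r=D/(1+2LH)$. Let $h(x)=Lx^2/2$ for $|x|\le r$, and $h(x)=Lr(|x|-r/2)$ otherwise. This function is convex and $L$-smooth. Gradient descent from $x=D$, with positive step sizes adding up to $H$, stays in the linear part. It ends at $D-LrH=r(1+LH)$, where $h$ equals $LD^2/(2+4LH)$.

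Now take $G\ge1$, $L_C=h(w)$ and $L_F=-h(w)$. Then $p=0$, and the algorithm is gradient descent on $h$ with $H=2S_T$. Once $4LS_T\ge1$, its gap is at least $D^2/(16S_T)$, against the upper bound $D^2/S_T$.
\end{remark}

\begin{remark}[The implicit hypotheses]\label{rem:hyp}
The proof in \cite{CK} uses both concavity and $\alpha_t\le1$, that is, $c\ge0$. Neither can be omitted. For $L_C=\cos w$ and $L_F=-\cos w$, a run started at $w=0$ never moves and has gap $2$. For $L_C=0$ and $L_F=-h(u)$, Remark~\ref{rem:tight} with $H=T/(2L)$ gives the gap $LD^2/(2+2T)$, whatever the weights. So the worst case needs $\Omega(1/\varepsilon)$ iterations, which rules out \eqref{eq:CK} for $c<0$.
\end{remark}

\begin{remark}[Conflicting objectives]\label{rem:slack}
If the gradient condition holds at $\theta^*=(u^*,w^*)$, it forces $\nabla_wL_C(w^*)=0$. For convex $L_C$, fairness and accuracy then do not conflict. To allow a conflict, keep the bound $D$ and assume only that $\norm{\nabla_wL_C}^2\le G^2\norm{\nabla_wL_F}^2+B^2$ along the run. The gap may now increase, but the proof goes through. The right side of \eqref{eq:pyth} gains $2L\eta_2^2B^2$, so that of \eqref{eq:ascent} loses $L\eta_2^2B^2=\gamma_tB^2/(1+G^2)$. Hence the right side of \eqref{eq:tel} gains at most $S_T^2\gamma_tB^2/(1+G^2)$, and summing gives
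\[
R_{T+1}\le\frac{D^2}{S_T}+\frac{B^2S_T}{1+G^2}.
\]
\end{remark}

\section{Limitations and Future Work}
Like the original theorem, Theorem~\ref{thm:main} controls the adversary loss and assumes that it is jointly concave. We do not claim this assumption for the particular adversaries in the experiments of \cite{CK}, and we do not derive a bound on a fairness metric such as the statistical rate.

Two further theorems of \cite{CK} are neither used nor reproved here. Their Theorem 6.5 applies a quoted result to a different, accelerated algorithm. Their Theorem 6.3 asserts a positive lower bound on $L_C(w_t)-L_C(w^*)$. It cannot hold without further hypotheses, since under their gradient assumption a run started at $\theta^*$ stays there.

Finally, $D$ must bound the whole run. Inequality \eqref{eq:ascent} does not involve $D$ and shows that $L_F$ never decreases. So in Theorem~\ref{thm:main} it suffices that the set $\{\theta:L_F(\theta)\ge L_F(\theta_1)\}$ lies within distance $D$ of $\theta^*$. It would be interesting to find the best rate in terms of $\norm{\theta_1-\theta^*}$ alone.

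\begin{thebibliography}{10}

\bibitem{BG}
Nikhil Bansal and Anupam Gupta.
\newblock Potential-function proofs for gradient methods.
\newblock {\em Theory of Computing}, 15(4):1--32, 2019. Numbering as in arXiv:1712.04581.

\bibitem{BCS}
Albert S. Berahas, Liyuan Cao, and Katya Scheinberg.
\newblock Stochastic and noisy oracles in smooth continuous optimization.
\newblock arXiv:2610.41086, 2026.

\bibitem{BUGDT}
Daniel Berg Thomsen, Manu Upadhyaya, Baptiste Goujaud, Aymeric Dieuleveut, and Adrien Taylor.
\newblock Finding simple proofs for first-order optimization.
\newblock arXiv:2607.08753, 2026.

\bibitem{CK}
L. Elisa Celis and Vijay Keswani.
\newblock Improved adversarial learning for fair classification.
\newblock arXiv:1901.10443, 2019.

\bibitem{DT}
Yoel Drori and Marc Teboulle.
\newblock Performance of first-order methods for smooth convex minimization: a novel approach.
\newblock {\em Mathematical Programming}, 145:451--482, 2014.

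\bibitem{ES}
Harrison Edwards and Amos Storkey.
\newblock Censoring representations with an adversary.
\newblock arXiv:1511.05897, 2015.

\bibitem{MCPZ}
David Madras, Elliot Creager, Toniann Pitassi, and Richard Zemel.
\newblock Learning adversarially fair and transferable representations.
\newblock arXiv:1802.06309, 2018.

\bibitem{Nes}
Yurii Nesterov.
\newblock {\em Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem{VG}
Pierre Vernimmen and Fran\c{c}ois Glineur.
\newblock Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions.
\newblock arXiv:2506.17145, 2025.

\bibitem{ZLM}
Brian Hu Zhang, Blake Lemoine, and Margaret Mitchell.
\newblock Mitigating unwanted biases with adversarial learning.
\newblock arXiv:1801.07593, 2018.

\end{thebibliography}
\end{document}
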